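# OPTIMAL LEADING CONSTANTS AND REMAINDERS FOR COMBINING ESTIMATES OF CONDITIONAL TREATMENT EFFECTS

Claude

*Autonomous unpublished manuscript*

Rolling, Yang, and Velez (2019, Supplement, Theorem 1; hereafter RYV) bound the risk of TEEM$_{\rm A}$, a method for combining estimates of a conditional treatment effect. Their bound is an unspecified multiple of the best candidate's risk, plus variance estimation errors and a remainder of order $(\log n/n)^{1/p}$. This paper determines how small the multiple (the leading constant) and the remainder can be together. The optimal order of the remainder is a step function of the leading constant, with infinitely many steps when $p>2$. We locate every step exactly, both for combining the candidates and for selecting one of them. Section 1.1 gives a new algorithm, and Section 1.2 bounds its risk under weaker conditions than those of RYV. Section 2 gives matching lower bounds. All proofs are in the Appendix.

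## 1. COMBINING BY CHEBYSHEV-WEIGHTED MATCHING

The data $(Y_i,T_i,\mathbf U_i)_{i=1}^n$ are i.i.d., with $T_i\in\{t,c\}$ and $\mathbf U_i\in[0,1]^p$. The two groups have regression functions $f_t$ and $f_c$, and the target is $\Delta=f_t-f_c$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(P_{\mathbf U})$. Each group has probability at least $a$ and a covariate density with values in $[\underline c,\overline c]$, where $0<a\le1/2$ and $0<\underline c<1<\overline c$ are known.

Let $\mathcal T_m(x)$ be the Chebyshev polynomial of the first kind of degree $m$, evaluated at $(\overline c+\underline c-2x)/(\overline c-\underline c)$. Define

$$\eta_m=\frac1{\mathcal T_m(0)},\qquad C_m^{\rm com}=\frac1{1-\eta_m^2},\qquad C_m^{\rm sel}=\frac1{1-\eta_m}.\tag{1}$$

Explicitly, $\eta_m=2/(\kappa^m+\kappa^{-m})$ with $\kappa=(\sqrt{\overline c}+\sqrt{\underline c})/(\sqrt{\overline c}-\sqrt{\underline c})$. Both sequences of constants decrease strictly from $C_0^{\rm com}=C_0^{\rm sel}=\infty$ to $1$. For $m\ge1$, the polynomial

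$$w(x)=1-\eta_m\mathcal T_m(x)=\sum_{l=1}^m b_lx^l\tag{2}$$

has no constant term and satisfies $|w-1|\le\eta_m$ on $[\underline c,\overline c]$.

### 1.1 The CWM Algorithm

Chebyshev-weighted matching (CWM) takes $J\ge2$ candidate procedures and positive prior weights $\omega_j$ summing to one.

**Step 0.** Write $n=n_1+n_2$ with $n_2\ge2$. Choose an order $m\ge1$, constants $\tau\in(0,1)$ and $\zeta>0$, and a side length $h$ such that $1/h$ is an integer and $n_2h^p\le1$. Put $\mu=an_2/8$ and $\lambda=\mu h^p$.

**Step 1.** Put the observations in random order. Apply the candidate procedures to the first $n_1$ of them, and call the resulting estimates $g_1,\dots,g_J$.

**Step 2.** Divide the other $n_2$ observations into two halves whose sizes differ by at most one. Draw independent Poisson($\mu$) variables $N_0,N_t,N_c$. The first $N_0$ units of the first half are the *anchors*. The first $N_t$ treated units and the first $N_c$ control units of the second half are the *donors*. If there are too few units, set $W_j=\omega_j$ and go to Step 6.

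**Step 3.** Divide $[0,1]^p$ into cubic cells $Q$ of side $h$. For anchor $i$, let $N_{(i)}$ be the number of donors from the opposite group in its cell, and let $\overline Y_i$ be their mean response (zero if there are none). Set $\widetilde\delta_i=Y_i-\overline Y_i$ if $T_i=t$, and $\widetilde\delta_i=\overline Y_i-Y_i$ if $T_i=c$. Give this contrast the signed weight $v_i=v(N_{(i)})$, where

$$v(N)=\sum_{l=1}^m b_l\lambda^{-l}N(N-1)\cdots(N-l+1).\tag{3}$$

**Step 4.** For each ordered pair $(k,j)$, put $d_{kj}=g_j-g_k$ and

$$X_{Q,kj}=\sum_{\text{anchors } i\text{ in }Q}\Big\{2v_i\big[\widetilde\delta_i-g_k(\mathbf U_i)\big]d_{kj}(\mathbf U_i)-\tau d_{kj}^2(\mathbf U_i)\Big\}.$$

With $\psi(x)=\log(1+x+x^2/2)$, let

$$S_{kj}=\sum_Q\psi(\zeta\lambda^mX_{Q,kj}),\qquad B_{kj}=S_{kj}-3\log(1/\omega_j).$$

**Step 5.** Let $R=1+\max B_{kj}-\min B_{kj}$ and $I=\lceil4R^2\log J\rceil$. Starting from $\theta^{(1)}_j=1/J$, compute for $l=1,\dots,I$

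$$u^{(l)}_j=\sum_k\theta^{(l)}_kB_{kj},\qquad \bar u^{(l)}=\sum_j\theta^{(l)}_ju^{(l)}_j,\qquad \theta^{(l+1)}_j=\theta^{(l)}_j\Big(1+\frac{u^{(l)}_j-\bar u^{(l)}}{2R^2}\Big).$$

Each $\theta^{(l)}$ is a probability vector. Set $W=I^{-1}\sum_{l=1}^I\theta^{(l)}$.

**Step 6.** The combined estimator is $\widehat\Delta^{\rm com}=\sum_jW_jg_j$. The selected estimator $\widehat\Delta^{\rm sel}$ equals $g_j$ with probability $W_j$.

Data splitting and within-cell contrasts come from RYV, who choose cells large enough that all of them are likely to contain a pair. Here most cells may be empty, and a contrast with no donor has weight $v(0)=0$. Gao and Han (2020) showed the value of discarding poor matches. Doing so, however, distorts the norm in which the candidates are compared, because matches are more frequent where the densities are large. The weights (3) reduce the relative distortion to $\eta_m$ and multiply the variance by a factor of order $\lambda^{-m}$.

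The other tools also have precedents. Unbiased estimation of a Chebyshev polynomial from counts follows Wu and Yang (2019). Related polynomial corrections for average treatment effects appear in Robins et al. (2008), Lee and Weidner (2021), and Tan and Syrgkanis (2026). The function $\psi$ is from Catoni (2012). The term involving $\tau$ plays the part of the penalty in Q-aggregation (Dai, Rigollet, and Zhang, 2012), and Step 5 uses the update of Cesa-Bianchi, Mansour, and Stoltz (2007).

### 1.2 Risk Bound for the CWM Estimators

**Regularity Conditions**

1. *Covariates:* The densities $q_t$ and $q_c$ of $\mathbf U$ in the two groups take values in $[\underline c,\overline c]$.
2. *Group sizes:* $a\le P(T=t)\le1-a$.
3. *Errors:* $\operatorname{Var}(Y\mid T,\mathbf U)\le\overline\sigma^2$.
4. *Boundedness:* $|f_t|,|f_c|\le A$, and $|g_j|\le2A$ for all $j$.
5. *Smoothness:* For some $s\in(0,1]$, both $f=f_t$ and $f=f_c$ satisfy $|f(\mathbf u)-f(\mathbf u')|\le L|\mathbf u-\mathbf u'|_\infty^s$.

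The constants $\overline\sigma$, $A$, and $L$ are positive. Throughout, $K$ is a positive constant that may change from line to line. It may depend on $p$, $m$, the leading constant $C$, and the constants above, but not on the sample sizes, $h$, $J$, or $\omega$.

**Theorem 1.** *Assume conditions 1–5, and fix $m\ge1$ and $C>C_m^{\rm com}$. There are $\tau$ and $\zeta$, depending only on $m,C,\underline c,\overline c,A,\overline\sigma$, such that*

$$\mathbb E\|\Delta-\widehat\Delta^{\rm com}\|^2\le\min_j\left\{C\,\mathbb E\|\Delta-g_j\|^2+K\frac{1+\log(1/\omega_j)}{n_2(n_2h^p)^m}\right\}+Kh^{2s}.\tag{4}$$

*For each $x\ge0$, with probability at least $1-2e^{-x}-5e^{-an_2/96}$, inequality (4) holds without the expectations when $x$ is added to the numerator. If $C>C_m^{\rm sel}$, then $\tau$ and $\zeta$ can be chosen so that (4) holds for $\widehat\Delta^{\rm sel}$.*

*Proof.* See the Appendix.

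**Remarks**

1. The smoothness condition of RYV gives $s=1$. With $1/h=\lceil n_2^{1/p}\rceil$ and $m$ large enough, (4) holds for any $C>1$ with a remainder of order
$$n_2^{-2/p}+\frac{1+\log(1/\omega_j)}{n_2}.$$
This doubles their exponent and removes the factors $\log n_2$ and both variance estimation terms. It requires neither a known error density nor smooth candidates. In particular, a candidate that attains the rate $n^{-2/(2+p)}$ passes that rate to the combined estimator in every dimension. Their Remark 6 obtains this only for $p=1$.

2. RYV state condition 2 for the sample fractions $n_t/n$ and $n_c/n$. Suppose these are held fixed and $P_{\mathbf U}$ is the corresponding mixture. One then draws Poisson($\mu n_t/n$) treated anchors and Poisson($\mu n_c/n$) control anchors. This changes only the constants in the exponentially small probability of having too few units.

3. Smaller cells improve the remainder further. Define
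$$r_m(n,J)=\frac{\log J}{n}+\Big(\frac{\log J}{n^{m+1}}\Big)^{2s/(2s+mp)}.\tag{5}$$
The second term is a weighted geometric mean of $(\log J)/n$ and $n^{-2s/p}$, with weight $2s/(2s+mp)$ on the former.

**Corollary 1.** *In Theorem 1, take $\omega_j=1/J$ and $1/h=\lceil1/h_0\rceil$, where*
$$h_0=\min\big\{n_2^{-1/p},\,(n_2^{-m-1}\log J)^{1/(2s+mp)}\big\}.$$
*Then the right side of (4) is at most $C\min_j\mathbb E\|\Delta-g_j\|^2+Kr_m(n_2,J)$.*

*Proof.* We have $h_0/2\le h\le h_0$, so $h^{2s}$ is at most the second term of (5). The fraction in (4) is of the order of the first term of (5) if $h_0=n_2^{-1/p}$, and of the second term otherwise. ∎

4. The best order $m$ depends on the unknown accuracy of the best candidate. It can be chosen from the data at a logarithmic cost.

**Corollary 2.** *Assume conditions 1–5, and fix an integer $\overline m\ge1$ and $\epsilon>0$. There is a single convex combination $\widehat\Delta$ of the candidates such that*
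$$\mathbb E\|\Delta-\widehat\Delta\|^2\le\min_{1\le m\le\overline m}\Big\{(C_m^{\rm com}+\epsilon)\min_j\mathbb E\|\Delta-g_j\|^2+Kr_m(n_2,Jn_2)\Big\},$$
*where $K$ also depends on $\overline m$ and $\epsilon$.*

*Proof.* See the Appendix.

5. The closest later result is the causal Q-aggregation bound of Lan and Syrgkanis (2024). For bounded responses it has leading constant one and remainder $(\log J)/n$, plus a product of propensity score and regression errors. Conditions 1–5 give no rate for the propensity score, so that product is controlled only by the regression rate $n^{-2s/(2s+p)}$. For fixed $J$, every $r_m$ is polynomially smaller. Kim (2026) obtains a nearly parametric remainder with an unspecified leading constant when the regression functions lie in a reproducing kernel Hilbert space with a bounded kernel. On the isotropic Sobolev scale this requires smoothness above $p/2$.

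6. Gao and Han (2020), Kennedy et al. (2024), and Liu and Neykov (2026) study minimax rates when $\Delta$ belongs to a given smoothness class. There is then no approximation error, so the question of its leading constant does not arise. The exponent in $r_1$ corresponds to the close-pair regime of Gao and Han.

## 2. OPTIMALITY OF THE RISK BOUND

### 2.1 Setup

Following Tsybakov (2003), we now regard the candidates as fixed functions bounded by $2A$, and use all $n$ observations for evaluation. The minimax remainder at leading constant $C$ is

$$\mathcal R^{\rm com}(C;n,J)=\sup_{g_1,\dots,g_J}\ \inf_{\widehat\Delta}\ \sup_P\Big\{\mathbb E\|\Delta-\widehat\Delta\|^2-C\min_j\|\Delta-g_j\|^2\Big\}.$$

Here $P$ ranges over the laws satisfying conditions 1–5. The infimum covers all estimators, which may be randomized and need not be combinations of the $g_j$. Define $\mathcal R^{\rm sel}$ in the same way, with $\widehat\Delta$ restricted to $\{g_1,\dots,g_J\}$. Below, $\bullet$ stands for either "com" or "sel".

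### 2.2 Results

**Theorem 2.** *Let $m\ge1$ and $1\le C<C^\bullet_{m-1}$. For all $n,J\ge2$ with $\log J\le n^{p/(2s+p)}$,*
$$\mathcal R^\bullet(C;n,J)\ge r_m(n,J)/K.$$
*This remains true if the errors are $N(0,\overline\sigma^2)$, $P(T=t)$ is known, the candidates satisfy condition 5, and all densities, regression functions, and candidates are infinitely differentiable.*

*Proof.* See the Appendix.

Theorem 2 and Corollary 1, applied with $n_1=0$, give the following result.

**Corollary 3.** *If $C^\bullet_m<C<C^\bullet_{m-1}$, then, uniformly over the same range of $n$ and $J$,*
$$\mathcal R^\bullet(C;n,J)\asymp\frac{\log J}{n}+\Big(\frac{\log J}{n^{m+1}}\Big)^{2s/(2s+mp)}.$$

**Remarks**

1. If $p\le2s$, the remainder is of order $(\log J)/n$ for every $C>1$. If $p>2s$ and $J$ is fixed, the exponents $2s(m+1)/(2s+mp)$ decrease strictly to $2s/p$. In that case, $C_m^\bullet$ is exactly the infimum of the leading constants that allow a remainder of order $r_m$. By the last sentence of Theorem 2, the additional assumptions of RYV do not change this.

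2. When $p>2s$ and $J$ is fixed, combining can be polynomially better than every selection rule at the same leading constant. In Table 1, at $C=2$, the optimal remainder is $n^{-1/3}$ for combining and $n^{-3/11}$ for selecting. Since $\eta_{2m}=\eta_m^2/(2-\eta_m^2)$, selection needs asymptotically twice the order as $C\downarrow1$. A polynomial gap therefore exists for all $C>1$ sufficiently close to one.

Table 1: Thresholds and remainders for $\underline c=1/2$, $\overline c=2$, $s=1$, $p=10$, and fixed $J$. The remainder of RYV is $(\log n/n)^{1/10}$.

| $m$ | $C_m^{\rm com}$ | $C_m^{\rm sel}$ | Order of $r_m$ |
|---|---|---|---|
| 1 | 1.5625 | 2.5000 | $n^{-1/3}$ |
| 2 | 1.0506 | 1.2813 | $n^{-3/11}$ |
| 3 | 1.0055 | 1.0799 | $n^{-1/4}$ |
| 4 | 1.0006 | 1.0253 | $n^{-5/21}$ |

3. Unavoidable leading constants are known in other problems. Factors of the form $1/(1-\eta^2)$ occur for projected fixed-point equations (Mou, Pananjady, and Wainwright, 2020). Bousquet, Kane, and Moran (2019) find different optimal factors for selectors and for unrestricted density estimators. Our proof of Theorem 2 joins Assouad's method with moment matching. Moment matching is used for discrete covariates by Zeng et al. (2024) and for rough covariate densities by Aronow and Lopatto (2026).

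4. Some cases remain unsettled here. When $C$ equals a threshold $C_m^\bullet$, our results place the remainder between the orders $r_m$ and $r_{m+1}$. At $C=1$ we give only lower bounds, and we do not exploit smoothness above one. The constant $K$ in Theorem 1 can be large when $m$ is large or $C$ is near $C_m^\bullet$.

## APPENDIX

### Proof of Theorem 1

Condition on the training data, so that the $g_j$ are fixed. Write $\eta=\eta_m$ and $\ell_j=\log(1/\omega_j)$.

*Reduction to Poisson samples.* Extend each half of the evaluation data to an infinite i.i.d. sequence, and run the algorithm on the extended sequences. The anchors, the treated donors, and the control donors are then three independent Poisson processes, each of total mass $\mu$.

This version agrees with the actual algorithm unless one of $N_0,N_t,N_c$ exceeds $2\mu=an_2/4$, or the second half has fewer than $an_2/4$ units from some group. Each of the two group counts is binomial with mean at least $an_2/3$. By Chernoff's bounds, the exceptional event has probability at most $5e^{-an_2/96}$. All losses are at most $16A^2$, so this event adds at most $K/n_2$ to the risk. We work with the extended version from now on.

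*Mean of the scores.* For $z\in\{t,c\}$, let $x_{z,Q}=h^{-p}\int_Qq_z\in[\underline c,\overline c]$, and let $\bar f_{z,Q}$ be the $q_z$-weighted average of $f_z$ over $Q$. The number $N$ of donors from group $z$ in $Q$ is Poisson($\lambda x_{z,Q}$). Write $(N)_l$ for the falling factorial. For $N\sim$ Poisson($\lambda x$),

$$\mathbb E(N)_l=(\lambda x)^l,\qquad \mathbb E\big[(N)_l^2\big]=\sum_{i=0}^l\binom li^2i!\,(\lambda x)^{2l-i}.$$

Since $\lambda\le1$, it follows that

$$\mathbb Ev(N)=w(x_{z,Q}),\qquad \mathbb Ev^2(N)\le K\lambda^{-m}.\tag{A.1}$$

Given any value $N\ge1$, the mean response of these donors has expectation $\bar f_{z,Q}$ and second moment at most $A^2+\overline\sigma^2$. Recall that $v(0)=0$. For a treated anchor at $\mathbf u\in Q$, the conditional mean of $v_i[\widetilde\delta_i-g_k(\mathbf u)]$ is therefore

$$w(x_{c,Q})\big[\Delta(\mathbf u)-g_k(\mathbf u)+f_c(\mathbf u)-\bar f_{c,Q}\big].$$

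For a control anchor it is

$$w(x_{t,Q})\big[\Delta(\mathbf u)-g_k(\mathbf u)+\bar f_{t,Q}-f_t(\mathbf u)\big].$$

Averaging over $T$ given $\mathbf U=\mathbf u$ gives $\bar w(\mathbf u)[\Delta(\mathbf u)-g_k(\mathbf u)]+\gamma(\mathbf u)$. The functions $\bar w$ and $\gamma$ do not depend on $k$, and

$$|\bar w-1|\le\eta,\qquad|\gamma|\le2Lh^s.\tag{A.2}$$

Hence $\sum_Q\mathbb EX_{Q,kj}=\mu G_{kj}$, where

$$G_{kj}=2\langle\bar w(\Delta-g_k)+\gamma,\,d_{kj}\rangle-\tau\|d_{kj}\|^2.$$

*Concentration of the scores.* Let $H_Q$ be the summand in Step 4 for a generic anchor, set to zero if the anchor is outside $Q$. Given the donors $\mathcal D$, the score is a compound Poisson sum. By the Cauchy–Schwarz inequality,

$$\mathbb E(X_{Q,kj}^2\mid\mathcal D)=\mu\mathbb E(H_Q^2\mid\mathcal D)+\mu^2\big[\mathbb E(H_Q\mid\mathcal D)\big]^2\le[1+\mu P_{\mathbf U}(Q)]\,\mu\mathbb E(H_Q^2\mid\mathcal D).$$

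Here $\mu P_{\mathbf U}(Q)\le\overline c$. Conditions 3 and 4 and (A.1) give $\mathbb EH_Q^2\le K\lambda^{-m}\int_Qd_{kj}^2\,dP_{\mathbf U}$. Thus

$$\sum_Q\mathbb EX_{Q,kj}^2\le K_0\mu\lambda^{-m}\|d_{kj}\|^2,\tag{A.3}$$

where $K_0$ depends only on $m,\underline c,\overline c,A,\overline\sigma$.

Let $\nu>0$ be a constant to be chosen below, and set $\zeta=2\nu/K_0$ and $n_*=\zeta\lambda^m\mu$. The identity $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4$ shows that $e^{\pm\psi(x)}\le1\pm x+x^2/2$ for all real $x$. The scores are independent across cells, so (A.3) gives

$$\mathbb Ee^{\pm S_{kj}}\le\exp\big(\pm n_*G_{kj}+n_*\nu\|d_{kj}\|^2\big).$$

Define

$$Z=\log\sum_{k,j}\omega_k\omega_j\exp\big(|S_{kj}-n_*G_{kj}|-n_*\nu\|d_{kj}\|^2\big).$$

Then $\mathbb Ee^Z\le2$, so $\mathbb EZ\le\log2$ and $P(Z>x)\le2e^{-x}$. For all $k$ and $j$,

$$|S_{kj}-n_*G_{kj}|\le n_*\nu\|d_{kj}\|^2+Z+\ell_k+\ell_j.\tag{A.4}$$

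*The iteration.* In Step 5, $|u_j^{(l)}-\bar u^{(l)}|\le R$ and $R\ge1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$0\ge\log\theta_j^{(I+1)}\ge-\log J+\frac1{2R^2}\sum_{l=1}^I\big(u_j^{(l)}-\bar u^{(l)}\big)-\frac I{4R^2}.$$

By the choice of $I$, every $j$ satisfies

$$\frac1I\sum_{l=1}^I\big(u_j^{(l)}-\bar u^{(l)}\big)\le1.\tag{A.5}$$

Fix $j$ and one iterate $\theta$, and omit the superscript. Put

$$g_\theta=\sum_k\theta_kg_k,\qquad e=\Delta-g_\theta,\qquad d=g_j-g_\theta,\qquad V=\sum_k\theta_k\|g_k-g_\theta\|^2.$$

Then $\sum_k\theta_k\|d_{kj}\|^2=\|d\|^2+V$ and $\sum_{k,k'}\theta_k\theta_{k'}\|d_{kk'}\|^2=2V$. Also $d_{kj}-\sum_{k'}\theta_{k'}d_{kk'}=d$ for every $k$. Therefore

$$\sum_k\theta_kG_{kj}-\sum_{k,k'}\theta_k\theta_{k'}G_{kk'}=2\langle\bar we+\gamma,d\rangle-\tau\|d\|^2+\tau V.$$

Apply (A.4) to each $S$ term in $u_j-\bar u$. The resulting error $3\sum_k\theta_k\ell_k$ is cancelled by the penalty in $\bar u$, and we obtain

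$$u_j-\bar u\ge n_*\big\{2\langle\bar we+\gamma,d\rangle-(\tau+\nu)\|d\|^2+(\tau-3\nu)V\big\}-2Z-4\ell_j.\tag{A.6}$$

Because $\Delta-g_j=e-d$, (A.2) yields

$$2\langle\bar we,d\rangle\ge\|e\|^2+\|d\|^2-\|\Delta-g_j\|^2-2\eta\|e\|\|d\|,$$

$$2\langle\gamma,d\rangle\ge-\nu\|d\|^2-4L^2h^{2s}/\nu.$$

Suppose $1-\tau-2\nu>0$. Insert these two bounds in (A.6), minimize over $\|d\|$, and average over the iterates using (A.5). This gives, for all $j$ simultaneously,

$$\begin{aligned}&\frac1I\sum_{l=1}^I\Big\{\Big(1-\frac{\eta^2}{1-\tau-2\nu}\Big)\|e^{(l)}\|^2+(\tau-3\nu)V^{(l)}\Big\}\\&\qquad\le\|\Delta-g_j\|^2+\frac{4L^2h^{2s}}\nu+\frac{1+2Z+4\ell_j}{n_*}.\end{aligned}\tag{A.7}$$

*Choice of constants.* For combining, we have $1-\eta^2>1/C$. Take $\tau=3\nu$, with $\nu<1/5$ so small that $1-\eta^2/(1-5\nu)\ge1/C$. By convexity, the left side of (A.7) is at least $\|\Delta-\widehat\Delta^{\rm com}\|^2/C$.

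For selecting, we have $1-\eta>1/C$. Take $\tau=1-\eta$. As $\nu\downarrow0$, both coefficients on the left of (A.7) tend to $1-\eta$, so both exceed $1/C$ for some $\nu\in(0,\eta/2)$. Since $\|e\|^2+V=\sum_k\theta_k\|\Delta-g_k\|^2$, the left side is at least $\sum_kW_k\|\Delta-g_k\|^2/C$. The sum in this expression is the expected loss of $\widehat\Delta^{\rm sel}$ given $W$.

Finally, $n_*=\zeta(a/8)^{m+1}n_2(n_2h^p)^m$. The tail bound for $Z$ gives the probability statement. Taking expectations in (A.7), first over the evaluation data and then over the training data, gives (4) for both estimators. ∎

### Proof of Corollary 2

Put $\beta_m=\sqrt{C_m^{\rm com}}+\epsilon'$, with $\epsilon'>0$ so small that $(\beta_m+\epsilon')^2<C_m^{\rm com}+\epsilon$ for $1\le m\le\overline m$. Let $\widehat\Delta_m$ be the combined estimator of order $m$ with $C=\beta_m^2$ and uniform prior weights. Choose its $h$ as in Corollary 1, with $Jn_2$ in place of $J$.

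Let $D_*=\min_j\|\Delta-g_j\|$. By Theorem 1 with $x=\log n_2$, outside an event of probability at most $K/n_2$,

$$\|\Delta-\widehat\Delta_m\|\le\beta_mD_*+\rho_m\qquad(1\le m\le\overline m),$$

where $\rho_m^2=K_1\max_{k\le m}r_k(n_2,Jn_2)$ for a constant $K_1$. The geometric mean form of (5) shows that $\max_{k\le m}r_k\le2r_m$.

We now use Lepski's method. Let $\|\cdot\|_0$ be the Lebesgue $L_2$ norm, so that $\sqrt{\underline c}\,\|\cdot\|_0\le\|\cdot\|\le\sqrt{\overline c}\,\|\cdot\|_0$. Put $H=(2+2\beta_1/\epsilon')/\sqrt{\underline c}$. Let $\widehat m$ be the smallest $m$ such that $\|\widehat\Delta_m-\widehat\Delta_k\|_0\le H\rho_k$ whenever $m<k\le\overline m$, and set $\widehat\Delta=\widehat\Delta_{\widehat m}$.

If $m\ge\widehat m$, then $\|\Delta-\widehat\Delta\|\le\beta_mD_*+(1+\sqrt{\overline c}H)\rho_m$. If $m<\widehat m$, some $k\ge\widehat m$ satisfies

$$\sqrt{\underline c}\,H\rho_k<\|\widehat\Delta_{\widehat m-1}-\widehat\Delta_k\|\le2\beta_1D_*+2\rho_k.$$

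Then $\rho_{\widehat m}\le\rho_k\le\epsilon'D_*$, and so $\|\Delta-\widehat\Delta\|\le(\beta_m+\epsilon')D_*$, because $\beta_m$ decreases in $m$.

In both cases $\|\Delta-\widehat\Delta\|^2\le(C_m^{\rm com}+\epsilon)D_*^2+K\rho_m^2$. Take expectations, bounding the loss by $16A^2$ on the exceptional event. ∎

### Proof of Theorem 2

Fix $\pi=P(T=t)\in[a,1-a]$ and an integer $d\ge1$ with $(2d+2)s\ge p$. We first construct a prior for a single cell. In it, $(x,y)$ will be the two density levels and $(\alpha,\beta)$ the two regression amplitudes. For a random vector $(x,y,\alpha,\beta)$, write

$$M_l=\mathbb E\big\{[\pi x+(1-\pi)y](\alpha-\beta)^l\big\}\quad(l=0,1,2),\qquad\rho=\frac{M_1}{\sqrt{M_0M_2}}.$$

**Lemma 1.** *There are finitely supported laws on $[\underline c,\overline c]^2\times\mathbb R^2$, with $\rho$ arbitrarily close to $\eta_{m-1}$, under which*

$$\mathbb E(x^iy^j\alpha^k\beta^l)=0\tag{A.8}$$

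*for all nonnegative integers $i,j,k,l$ meeting the following requirements: $i+j\le m$; $k+l$ is odd and at most $2d+1$; $i\ge1$ if $k\ge1$; and $j\ge1$ if $l\ge1$.*

*Proof.* For $m\ge2$, let $x_1<\dots<x_m$ be the points of $[\underline c,\overline c]$ at which $|\mathcal T_{m-1}|=1$. For $m=1$, let $x_1=1$. In either case $\mathcal T_{m-1}(x_i)=(-1)^{i-1}$.

The value at zero of the $i$th Lagrange basis polynomial is $L_i=\prod_{k\ne i}x_k/(x_k-x_i)$, which has sign $(-1)^{i-1}$. Interpolating the monomials and $\mathcal T_{m-1}$ gives

$$\sum_iL_i=1,\qquad\sum_iL_ix_i^l=0\quad(1\le l\le m-1),\qquad\sum_i|L_i|=1/\eta_{m-1}.$$

Let $\Pi_0$ put mass proportional to $|L_i|/x_i$ at $(x_i,x_i,\operatorname{sign}L_i,0)$. Under $\Pi_0$ we have $\rho=\eta_{m-1}$. We also have $\mathbb E_{\Pi_0}(x^iy^j\alpha)=0$ when $i,j\ge1$ and $i+j\le m$.

Next we cancel the remaining moments with $k+l=1$. The monomials of total degree at most $m$ are linearly independent on an $(m+1)\times(m+1)$ grid in $[\underline c,\overline c]^2$. Hence there is a signed measure $\Lambda$ on the grid with

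$$\int x^iy^j\,d\Lambda=0\quad(j\ge1,\ i+j\le m),\qquad\int x^i\,d\Lambda=-\mathbb E_{\Pi_0}(x^i\alpha)\quad(1\le i\le m).$$

For large $H$ and each grid point $(x,y)$, add to $\Pi_0$ an atom of mass $|\Lambda(x,y)|/H$ with $\alpha=\beta=H\operatorname{sign}\Lambda(x,y)$, and normalize. Then (A.8) holds when $k+l=1$. The new atoms have $\alpha-\beta=0$ and total mass $O(1/H)$, so $\rho\to\eta_{m-1}$ as $H\to\infty$.

Finally, for large $H'$, solve

$$\sum_{i=1}^da_i(iH')^k=-1,\qquad k=3,5,\dots,2d+1.$$

This is a Vandermonde system in the values $i^2$, and its solution satisfies $a_i=O(H'^{-3})$. Let $\chi$ have the normalized law with mass $1$ at $1$ and mass $|a_i|$ at $iH'\operatorname{sign}a_i$. Its moments of orders $3,5,\dots,2d+1$ vanish, while $\mathbb E\chi$ and $\mathbb E\chi^2$ tend to one as $H'\to\infty$. Replace $(\alpha,\beta)$ by $(\chi\alpha,\chi\beta)$, with $\chi$ independent of the rest. This gives all of (A.8) and changes $\rho$ arbitrarily little. ∎

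Since $C<C_{m-1}^\bullet$, we can fix a law $\Pi$ from Lemma 1 and a number $\epsilon>0$ such that

$$C(1-\rho^2)\le1-3\epsilon\ \text{ (combining)},\qquad C(1-\rho)\le1-3\epsilon\ \text{ (selecting)}.\tag{A.9}$$

Put $b=M_1/M_0$ for combining and $b=\sqrt{M_2/M_0}$ for selecting. Constants may now depend on $\Pi$.

*The distributions and the candidates.* Choose infinitely differentiable functions $\varphi$ and $\Phi$ with compact support in $(0,1)^p$ such that:

- $0\le\varphi\le1$ and $\varphi\not\equiv0$;
- $\Phi=1$ on the support of $\varphi$, and $\int\Phi=0$;
- $1+(x-1)\Phi\in[\underline c,\overline c]$ for all $x\in[\underline c,\overline c]$.

This is possible because $\underline c<1<\overline c$. Take $\Phi\le1$ with a positive part of small support, balanced by a negative part of small height. Let $\varphi_Q$ and $\Phi_Q$ denote the copies rescaled to a cell $Q$ of side $h$.

Let $D=\lfloor\log_2J\rfloor$, so that $(\log J)/2\le D\le2\log J$. We will choose $h$ with $h^{-p}\ge D$. Form $D$ disjoint blocks of $\lfloor h^{-p}/D\rfloor$ cells each. Together they cover at least half of the cube.

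Draw independent uniform signs $\xi_1,\dots,\xi_D$, and independently draw a vector $(x_Q,y_Q,\alpha_Q,\beta_Q)$ from $\Pi$ for each cell. On a cell $Q$ of block $k$, set

$$q_t=1+(x_Q-1)\Phi_Q,\qquad q_c=1+(y_Q-1)\Phi_Q,$$

$$f_t=\xi_k\delta\alpha_Q\varphi_Q,\qquad f_c=\xi_k\delta\beta_Q\varphi_Q,\qquad g_\xi=\xi_k\delta b\varphi_Q.$$

Outside the blocks, the densities are one and the other functions are zero. The errors are independent $N(0,\overline\sigma^2)$. The candidates are the $2^D$ functions $g_\xi$, repeated as needed to make a list of length $J$.

The functions $f_t,f_c,g_\xi$ are bounded by $K\delta$, and their first derivatives are bounded by $K\delta/h$. Hence there is $c_1\in(0,1]$ such that all the required conditions hold whenever $\delta\le c_1h^s$.

Below, $\mathbb E$ includes the prior, and $\bar\xi_k=\mathbb E(\xi_k\mid\text{data})$. The quantity $\mathbb E|\bar\xi_k|$ equals the total variation distance between the laws of the sample given $\xi_k=1$ and given $\xi_k=-1$. It is therefore at most their Hellinger distance, where the squared Hellinger distance is $\int(\sqrt{dP}-\sqrt{dP'})^2$.

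**Case 1: $(\log J)/n\le n^{-2s/p}$.** Let $h_0=(n^{-m-1}\log J)^{1/(2s+mp)}$. Then $h_0\le n^{-1/p}$ and $r_m(n,J)\le2h_0^{2s}$. For a constant $c_2\in(0,1/2]$ to be chosen, take

$$1/h=\lceil1/(c_2h_0)\rceil,\qquad\delta=c_1h^s.$$

Thus $c_2h_0/2\le h\le c_2h_0$, $nh^p\le c_2^p$, and $h^{-p}\ge2n\ge D$.

*The signs cannot be recovered.* Every cell has probability $h^p$ in both groups. The treatment labels and cell memberships therefore have a law that does not depend on the parameters. Given these and the signs, the data in different cells are independent.

Consider a cell of block $k$ that holds $N$ observations, and compare the laws of its data under $\xi_k=\pm1$. By joint convexity of the Kullback–Leibler divergence and the formula for a normal shift, their divergence is at most $KN\delta^2$. The same bound holds for their squared Hellinger distance.

For $1\le N\le m$ there is a better bound. Let $\phi$ be the $N(0,\overline\sigma^2)$ density. The two laws have densities $F_\delta$ and $F_{-\delta}$, where

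$$F_z=h^{-pN}\,\mathbb E_\Pi\Big[\prod_{\text{treated}}q_t(\mathbf u)\,\phi\big(Y-z\alpha\varphi_Q(\mathbf u)\big)\prod_{\text{controls}}q_c(\mathbf u)\,\phi\big(Y-z\beta\varphi_Q(\mathbf u)\big)\Big]$$

and the products run over the units in the cell.

For fixed data, each derivative of $F_z$ at $z=0$ is a linear combination of moments of monomials. These have degree at most $m$ in $(x,y)$, and their degree in $(\alpha,\beta)$ is the order of the derivative. A factor $\alpha$ can arise only from a treated unit with $\varphi_Q(\mathbf u)\ne0$. At such a unit $q_t(\mathbf u)=x$, so the monomial also contains $x$. Likewise, $\beta$ appears only together with $y$. By (A.8), all odd derivatives of order at most $2d+1$ vanish at zero.

The derivative of order $2d+2$ has $L_1$ norm at most $K$, uniformly in $z$. This is because $N\le m$, $\Pi$ has finite support, and the derivatives of $\phi$ are integrable. Taylor's formula with integral remainder gives

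$$\int|F_\delta-F_{-\delta}|\le K\delta^{2d+2},$$

which also bounds the squared Hellinger distance.

The count $N$ is binomial$(n,h^p)$. Hence $P(N\ge1)\le nh^p$ and

$$\mathbb E[N\mathbf 1\{N>m\}]\le\mathbb E(N)_{m+1}\le(nh^p)^{m+1}.$$

Squared Hellinger distance is subadditive over independent components, and the other blocks have the same law under both values of $\xi_k$. Averaging over the labels and memberships, we obtain

$$\big(\mathbb E|\bar\xi_k|\big)^2\le\frac{K}{Dh^p}\Big[nh^p\delta^{2d+2}+(nh^p)^{m+1}\delta^2\Big]\le K\Big[nh^p+\frac{n^{m+1}h^{mp+2s}}D\Big]\le Kc_2^p.$$

The second inequality uses $(2d+2)s\ge p$. The last constant does not depend on $c_2$. We may thus fix $c_2$ so that $\mathbb E|\bar\xi_k|\le\epsilon$ and $nh^p\le\epsilon$.

*The Bayes risk.* Suppose a cell $Q$ of block $k$ is empty. Its parameter does not enter the likelihood. Given the data, that parameter still has law $\Pi$ and is independent of $\xi_k$.

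On the support of $\varphi_Q$, the density of $P_{\mathbf U}$ is $\pi x_Q+(1-\pi)y_Q$. At a point of this support, the posterior mean of the density times $(\Delta-\widehat\Delta)^2$ is

$$M_0\widehat\Delta^2-2\bar\xi_kM_1\delta\varphi_Q\widehat\Delta+M_2\delta^2\varphi_Q^2\ \ge\ (1-|\bar\xi_k|)\big(M_0\widehat\Delta^2+M_2\delta^2\varphi_Q^2\big),\tag{A.10}$$

where we used $M_1^2\le M_0M_2$. For a randomized estimator, we also condition on its independent randomness.

For any estimator, $M_0\widehat\Delta^2\ge0$. For a selector, $M_0\widehat\Delta^2=M_0b^2\delta^2\varphi_Q^2=M_2\delta^2\varphi_Q^2$. In addition,

$$\mathbb E\big[\mathbf 1\{Q\text{ is empty}\}(1-|\bar\xi_k|)\big]\ge1-2\epsilon.$$

Let $\Gamma=\delta^2\sum_Q\int\varphi_Q^2\ge\frac12\delta^2\int\varphi^2$, where the sum is over the cells in the blocks. Integrating (A.10) shows that the Bayes risk is at least $(1-2\epsilon)M_2\Gamma$ for any estimator, and at least twice this for a selector.

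On the other hand,

$$\mathbb E\min_j\|\Delta-g_j\|^2\le\mathbb E\|\Delta-g_\xi\|^2=(M_2-2bM_1+b^2M_0)\Gamma.$$

The right side equals $(1-\rho^2)M_2\Gamma$ for combining and $2(1-\rho)M_2\Gamma$ for selecting. By (A.9), in either problem,

$$\mathbb E\Big[\|\Delta-\widehat\Delta\|^2-C\min_j\|\Delta-g_j\|^2\Big]\ge\epsilon M_2\Gamma\ge r_m(n,J)/K.$$

The supremum over $P$ is at least this prior average, which settles Case 1.

**Case 2: $(\log J)/n>n^{-2s/p}$.** Now $r_m(n,J)\le2(\log J)/n$. Use the same construction with $\Pi$ replaced by the point mass at $(1,1,1,0)$ and with $b=1$. Then $M_0=M_1=M_2=1$ and $\Delta=g_\xi$, so the best candidate has loss zero.

Take $1/h=\lceil D^{1/p}\rceil$ and $\delta=c_3\sqrt{D/n}$. The assumption $\log J\le n^{p/(2s+p)}$ gives $D/n\le KD^{-2s/p}$, so $\delta\le c_1h^s$ when the constant $c_3$ is small enough.

Each block has probability at most $1/D$. The Kullback–Leibler bound above gives

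$$(\mathbb E|\bar\xi_k|)^2\le Kn\delta^2/D=Kc_3^2,$$

which is at most $1/4$ for small $c_3$. Since the cell parameters are now deterministic, (A.10) holds in every cell of the blocks, whether empty or not. The Bayes risk of any estimator is therefore at least $\Gamma/2\ge(\log J)/(Kn)$. ∎
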